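# Limits of Exact Error Analysis for Inaccurate Adders That Are Not Cleared

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast, exact analysis of an overclocked adder by its carry chains relies on the absence of spurious carries. An adder that still holds its previous operands can produce such carries. We study how far exact analysis extends to this case, for uniformly distributed new operands. Let $r$ be the Hamming distance between the two previous $n$-bit operands. For prefix adders with pure module delays, we compute the expected absolute error in time $2^r n^{O(1)}$. We also show that a linear expansion of the error valid for all delays needs at least $2^r-1$ terms. Our main result applies to every adder architecture, including ripple-carry. If input and output delays may be chosen freely, computing the expected absolute error exactly is #P-hard when $r\ge n^{\varepsilon}$, and also when the previous operands are uniformly random. For given previous operands and pure module delays, the maximum error is computable in polynomial time for the ripple-carry adder but is NP-hard for the Kogge-Stone adder.

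## 1 Introduction

A circuit that is allowed occasional mistakes can be run faster or at a lower voltage. A designer who takes this option needs to know how large the mistakes are. For an $n$-bit adder there are $4^n$ input pairs, so the answer must come from analysis rather than enumeration.

Kedem and Muntimadugu [1], extending work on the ripple-carry adder (RCA) [2], gave such an analysis for *conservative* pseudo-adders, which may lose carries but never invent them. Under two technical assumptions, they write the error as a sum over the $n(n+1)/2$ possible carry chains. From the errors of the chains they obtain the expected absolute error in $\Theta(n^2)$ steps. They also treat the mean squared error and the maximum error. Their main example is a Kogge-Stone adder (KSA) [3] whose modules have individual delays and whose outputs start at zero.

An adder that is not cleared starts instead in the state left by the previous addition, and it need not be conservative. We ask whether the results of [1] can be extended to this situation.

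Exact methods are also known for block-based adders [4], for adders with approximate low-order bits [5], and for approximate circuits of constant cutwidth [6]. Analytical estimates for timing errors appear in [7]. The closest work on the negative side is that of Keszöcze, Soeken, and Drechsler [8], who study the complexity of error metrics for general circuits. Here the logic is a fixed, correct adder, and only its timing varies. We know of no earlier hardness result for the error measures in this setting.

The governing parameter turns out to be the number $r$ of positions in which the two previous operands differ. A cleared adder has $r=0$. With uniform new operands, we prove the following.

1. For **every** adder architecture with freely chosen input and output delays, the expected absolute error is #P-hard when $r\ge n^\varepsilon$, and when the previous operands are uniformly random (Theorem 1).
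2. For prefix adders with pure delays and given previous operands, the carry-chain method extends at a cost of $2^r n^{O(1)}$ (Theorem 2). The factor $2^r$ in the size of such an expansion is unavoidable, without any complexity assumption (Theorem 3).
3. The three measures of [1] separate (Theorems 4–6). For previous operands $(2^n-1,0)$ and arbitrary pure module delays, the outcome is below. For previous operands $(0,0)$, all six entries are polynomial.

| Measure | RCA | KSA |
|---|---|---|
| Expected absolute error | #P-hard | #P-hard |
| Mean squared error | polynomial | polynomial |
| Maximum absolute error | polynomial | NP-hard |

The RCA entry does not conflict with [6]. Few wires cross a cut of the RCA, but during one addition a wire can take many successive values.

We begin with notation and the timing model, and then prove the main lower bound. Next we extend the carry-chain method and bound its size. We finish with the other two measures and the KSA.

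## 2 Inputs and carries

We describe operands $a,b$ by a word $x=x_{n-1}\dots x_0$. The letter $x_i$ is K, P, or G (kill, propagate, generate) according as $a_i+b_i$ is $0$, $1$, or $2$. Every word is extended by K in positions $-1$ and $n$. Brackets $[\cdot]$ denote indicators.

The carry $c_k(x)$ is $1$ exactly when the highest non-P letter below position $k$ is G. The sum bits are
$$s_k(x)=[x_k=\mathrm P]\oplus c_k(x),\qquad 0\le k\le n .$$

The new operands are always uniform. Their letters are therefore independent, and equal K, P, G with probabilities $\frac14,\frac12,\frac14$. A carry passing through such a letter keeps its value with probability $\frac34$. We call the resulting Markov chain on $\{0,1\}$ a *carry process*. This view of carries is classical; see Holte [9].

If the circuit outputs $s'$ in place of $s$, we write
$$d_k=s_k-s'_k,\qquad D=s-s'=\sum_k 2^kd_k,\qquad \mathrm{Er}_{\rm avg}=\mathbb E|D| .$$
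Since $d_k\in\{-1,0,1\}$, the highest nonzero digit determines the sign of $D$. In particular, $D=0$ only if all digits vanish.

## 3 A model for uncleared pseudo-adders

The circuit has settled on previous operands with word $y$. The new operands are applied at time $0$, and the outputs are read at time $T$. The previous operands are either fixed, or uniform and independent of the new ones. When they are fixed, we put $Q=\{i: y_i=\mathrm P\}$ and $r=|Q|$. A delay is *pure* if it shifts a signal in time without changing it.

**Definition 1.** A *schedule* assigns a nonnegative integer arrival time $\alpha_i$ to each position and a nonnegative integer reading time $\tau_k$ to each output. Let $x^t$ be the word with letter $x_i$ where $\alpha_i\le t$ and letter $y_i$ elsewhere. The pseudo-adder of the schedule outputs $s'_k=s_k(x^{\tau_k})$.

**Lemma 1.** Any correct adder realizes any schedule when suitable pure delays are added at its inputs and outputs.

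*Proof.* Take the adder's settling time as the unit. Let $t_{\max}$ be the largest time in the schedule, and put $T=2t_{\max}+2$. Delay both input bits of position $i$ by $2\alpha_i$, and output $k$ by $T-2\tau_k-1$. During $[2t,2t+2)$ the adder has constant inputs with word $x^t$. The value read from output $k$ is the one produced at time $2\tau_k+1$, which is $s_k(x^{\tau_k})$. ∎

In this construction, operands applied at time $-T$ have settled inside the adder by time $0$. The lemma therefore also describes an adder that receives fresh operands every $T$ units.

Our algorithms concern *prefix adders*, which have three kinds of modules.

- Input module $i$ forms the letter $x_i$.
- Internal modules are buffers or compute $u\circ v$, which is $u$ if $u\ne\mathrm P$ and $v$ otherwise. They form every product $x_{k-1}\circ\dots\circ x_0$, with each factor reaching the product along exactly one path.
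- Output module $k$ forms $s_k$ from this product and $x_k$.

Each module has its own pure delay. The delays of Lemma 1 can be absorbed in the input and output modules.

Output $k$ *sees* position $i\le k$ if the path between them has total delay at most $T$. Tracing the signals back from time $T$ shows that $s'_k$ is bit $k$ of the sum for a mixed word. This word has $x_i$ in the positions that output $k$ sees and $y_i$ in the others.

In the RCA, the path from $i$ to $k$ has delay
$$\delta^{\rm in}_i+\sum_{i\le j<k}\delta^{\rm carry}_j+\delta^{\rm out}_k .$$
This is a function of $i$ plus a function of $k$, so every RCA is described by a schedule. Conversely, the RCA realizes any schedule with
$$\delta^{\rm carry}_j=1,\quad \delta_i^{\rm in}=1+i+\alpha_i,\quad \delta_k^{\rm out}=1+n-k+t_{\max}-\tau_k,\quad T=n+t_{\max}+2. \tag{1}$$

**Example 1.** We add $5+1$ in a 4-bit adder, so $x=\mathrm{KPKG}$. Suppose that the only late path is from position 1 to output 3. After the addition $0+0$, the stale letter is K and the result is correct. After $15+0$, the stale letter is P. Output 3 then works with KPPG and receives a spurious carry, and the result is $14$.

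More generally, suppose that $y$ consists of K's and each output sees its own position. A carry then arrives exactly when the output sees the generating position and all the positions in between. Such a pseudo-adder is conservative and satisfies the assumptions of [1].

## 4 Reducing from counting in graphs to errors in sums

### 4.1 Errors and two carry processes

For a graph $\Gamma$ with vertices $1,\dots,N$ and $m$ edges, let
$$Z(\Gamma)=\sum_{\sigma\in\{0,1\}^N}\ \prod_{\{u,v\}\in E(\Gamma)}9^{[\sigma_u=\sigma_v]} .$$
This Ising partition function equals $2^{c}8^{N-c}$ times the Tutte polynomial of $\Gamma$ at $(5/4,9)$, where $c$ is the number of components.

Jaeger, Vertigan, and Welsh [10] proved that evaluating the Tutte polynomial at a fixed rational point $(p,q)$ is #P-hard unless $(p-1)(q-1)=1$ or the point is $(1,1)$, $(-1,-1)$, $(0,-1)$, or $(-1,0)$. Hence $Z$ is #P-hard. We may assume that $m\ge1$ and that there are no isolated vertices, so $N\le 2m$.

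**Theorem 1.** Let the previous operands be fixed with $r\ge 32m+12$, or uniform with $n\ge32m+12$. In time polynomial in $n$, one can construct four schedules with times at most $n$, and a rational $\rho$, such that $Z(\Gamma)$ is the integer nearest to
$$\rho\,\bigl(\mathrm{Er}^{11}_{\rm avg}-\mathrm{Er}^{01}_{\rm avg}-\mathrm{Er}^{10}_{\rm avg}+\mathrm{Er}^{00}_{\rm avg}\bigr),$$
where the superscripts name the four schedules.

Consequently, for every family of correct $n$-bit adders, computing $\mathrm{Er}_{\rm avg}$ from the input and output delays is #P-hard under polynomial-time Turing reductions. This holds for uniform previous operands. It also holds for every polynomial-time computable sequence of previous operands with $r\ge n^\varepsilon$, where $\varepsilon>0$ is fixed.

By (1), integer delays of size $O(n)$ suffice for the RCA.

We first explain the idea. If some low positions arrive one after another, the carry leaving them is a carry process indexed by *time*. The true carries in the high positions form a second carry process, indexed by *position*. Stale P's let a high output read the first process at a time of our choice. That output is correct when the two processes agree there. The reading times thus glue two paths together in an arbitrary pattern, and we use the pattern to encode $\Gamma$.

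### 4.2 The four schedules

Put $h=2N+1$ and $J=14m+6$. We select positions numbered at least 2, taking them from $Q$ if $y$ is fixed. In increasing order, they are:

1. $h$ *writers* $w_1<\dots<w_h$;
2. $J$ *padding* positions;
3. groups of *readers*, numbered $0,\dots,6m+1$, with one *separator* between consecutive groups.

The output at each reader has a reading time, assigned as follows.

- Group 0 has one reader for time $0$ and one for each time $t\le h$ with $t\equiv3\pmod 4$.
- Group 1 has one reader for each time $t\le h$ with $t\equiv1\pmod 4$.
- Each edge $\{u,v\}$ in turn contributes six groups of one reader each, with times $2u,\ 2v,\ 0,\ 2u,\ 2v,\ 1$.

This uses $h+J+(N+2+6m)+(6m+1)\le32m+10$ positions, so enough are available. The arrival times are:

| Positions | Arrival time |
|---|---|
| $0$ | $h+2$ |
| $1,\dots,w_1-1$ | $h+1$ |
| writer $w_t$ | $t$ |
| padding and separators | $h+1$ |
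| readers and all other positions | $0$ |

For $\eta,\beta\in\{0,1\}$, schedule $\eta\beta$ has $\tau_1=h+2-\eta$ and $\tau_n=\beta$. Every remaining output is read at time $h+2$ and is correct.

We have $\alpha_k\le\tau_k$ for all $k<n$. So these same four circuits, if cleared before the addition, belong to the class of [1].

### 4.3 Recovering the count

*Proof of Theorem 1.* The error of schedule $\eta\beta$ is $H_\beta+\eta e$. Here $H_\beta$ comes from the readers and output $n$, and is a multiple of 4. The term
$$e=2\bigl([x_0=\mathrm G]-[y_0=\mathrm G]\bigr)\bigl(1-2[x_1=\mathrm P]\bigr)$$
comes from output 1. The alternating sum in the theorem is $\mathbb E X$, where
$$X=|H_1+e|-|H_1|-|H_0+e|+|H_0|,\qquad |X|\le4 .$$

*Step 1: the event on which $X$ can be nonzero.* Let $\Omega$ be the event that
$$c_n(x^0)\ne c_n(x^1)\quad\text{and}\quad[x_0=\mathrm G]\ne[y_0=\mathrm G].$$
Outside $\Omega$ we have $H_0=H_1$ or $e=0$, so $X=0$.

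The words $x^0$ and $x^1$ can differ only at $w_1$. The first condition therefore says that their carries out of $w_1$ differ, and that $x^0$ has P in all positions $w_1+1,\dots,n-1$. Thus, for fixed $y$,
$$\Pr\Omega=\tfrac14\,2^{-|\{i:\alpha_i=0\}|}\cdot\Pr\bigl([x_0=\mathrm G]\ne[y_0=\mathrm G]\bigr),$$
where the last factor is $\frac14$ or $\frac34$. For uniform previous operands, $\Pr\Omega=(3/8)^2\,2^{-(n-1-w_1)}$.

The event $\Omega$ depends only on $y$, $x_0$, $x_{w_1}$, and the letters arriving at time 0. Fix any values of these for which it holds. The other letters remain independent, with their original distribution.

Condition also on the event $\Omega'$ that some padding letter of $x$ is not P. This event has probability $1-2^{-J}$.

*Step 2: the two processes.* For $0\le t\le h$, let $\omega_t$ be the carry out of $w_h$ in $x^t$. All positions from $w_h+1$ to $n-1$ hold P in $x^t$. Hence $\omega_t$ is also the carry in $x^t$ into each reader and into position $n$.

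For $t\ge2$, passing from $x^{t-1}$ to $x^t$ replaces the P at $w_t$ by a fresh random letter, and only P's lie between $w_t$ and $n$. So $\omega_1,\dots,\omega_h$ is a carry process. The values $\omega_0\ne\omega_1$ are already fixed.

In the true word $x$, every position between the padding and $n$ holds P, except possibly the separators. All readers of group $j$ therefore have the same true carry $z_j$, and $c_n(x)=z_{6m+1}$. The bit $z_0$ is set by the highest non-P padding letter and is fair. The separators make $z_0,\dots,z_{6m+1}$ a carry process.

The processes $\omega$ and $z$ and the letter $x_1$ are independent, since they depend on disjoint sets of letters. A reader of group $j$ with time $t$ is correct exactly when $z_j=\omega_t$. Output $n$ is correct exactly when $z_{6m+1}=\omega_\beta$.

*Step 3: removing the absolute values.* The number $H_\beta$ is a function of $\omega$ and $z$. Independently of these, $e$ is $+2$ or $-2$ with equal probability. For a multiple $H$ of 4,
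$$\tfrac12\bigl(|H+2|+|H-2|\bigr)-|H|=2[H=0].$$
The conditional expectation of $X$ is therefore $2\Pr(H_1=0)-2\Pr(H_0=0)$.

The last reader has time 1. If it is correct, then output $n$ is correct for $\beta=1$ and wrong for $\beta=0$. So $H_0$ never vanishes, and $H_1=0$ exactly when all readers are correct.

*Step 4: the probability that all readers are correct.* Complementing both processes preserves their transition probabilities and the fairness of $z_0$. We may therefore assume $\omega_0=0$ and $\omega_1=1$.

Groups 0 and 1 require $z_0=0$ and $z_1=1$, and they require $\omega_1,\omega_3,\omega_5,\dots$ to be $1,0,1,\dots$. The bits $\sigma_v=\omega_{2v}$ are unconstrained. Each lies between two opposite values, so each choice of $\sigma$ gives a trajectory of $\omega$ with probability $(3/16)^N$.

Given $\sigma$, the required trajectory of $z$ is determined. Its beginning $0,1$ has probability $1/8$. For an edge $\{u,v\}$, it makes the six steps
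$$1\to\sigma_u\to\sigma_v\to0\to\sigma_u\to\sigma_v\to1 .$$
The two steps into $\sigma_u$ contribute $3/16$ together, as do the two steps out of $\sigma_v$. The other two contribute $9^{[\sigma_u=\sigma_v]}/16$. Summing over $\sigma$, all readers are correct with probability $\gamma Z(\Gamma)$, where
$$\gamma=\frac18\Bigl(\frac3{16}\Bigr)^N\Bigl(\frac9{4096}\Bigr)^m\ \ge\ \frac18\Bigl(\frac{81}{2^{20}}\Bigr)^m\ \ge\ 2^{-14m-3}.$$

*Step 5: rounding.* The value just computed does not depend on the letters fixed in Step 1. Hence $\mathbb E[X\mid\Omega\cap\Omega']=2\gamma Z(\Gamma)$, a number in $[0,2]$. Since $|X|\le4$,
$$\bigl|\mathbb E[X\mid\Omega]-2\gamma Z(\Gamma)\bigr|\le6\cdot2^{-J}<\gamma .$$
Also $\mathbb EX=\Pr\Omega\cdot\mathbb E[X\mid\Omega]$. So $\rho=1/(2\gamma\Pr\Omega)$ gives $|\rho\,\mathbb EX-Z(\Gamma)|<\frac12$.

The hardness statements follow from Lemma 1, with $n$ polynomial in $m$. ∎

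## 5 The reach of the carry-chain method

### 5.1 Computing the errors when few positions propagate

The following algorithm generalizes the use of a dominating chain in [1].

**Theorem 2.** For a prefix adder with pure delays and given previous operands, the expected and the maximum absolute error can be computed exactly in time $2^rn^{O(1)}$.

*Proof.* Condition on the set $R=\{i\in Q:x_i=\mathrm P\}$. It has $2^r$ equally likely values, and we treat each in polynomial time.

Call $-1$, $n$, and every $i\notin Q$ with $x_i\ne\mathrm P$ a *barrier*. Neither the old nor the new letter at a barrier is P. Outputs above a barrier therefore do not depend on letters below it.

Let $i<j$ be consecutive barriers, and put $e_{ij}=\sum_{i<k\le j}2^kd_k$. Given $R,i,j$, we know which of the positions $i,\dots,j$ hold P. For the other positions $l$ with $\max(i,0)\le l<j$, the bits $\xi_l=[x_l=\mathrm G]$ are independent and fair. Each $s_k$ and $s'_k$ with $i<k\le j$ is a known constant, a known $\xi_l$, or a known $1-\xi_l$.

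So $e_{ij}$ is an explicit affine function of these bits, and its mean, maximum, and minimum are immediate. The event that its highest nonzero digit has a given position and sign is a system of linear equations over $\mathbb F_2$. Gaussian elimination gives the probability of this event, alone or together with $\xi_l=1$. Thus we obtain $\mathbb E|e_{ij}|$, $\mathbb E\,\mathrm{sgn}\,e_{ij}$, and $\Pr(e_{ij}=0)$.

Put $D_j=\sum_{k\le j}2^kd_k$. Let $A_j$ and $B_j$ be the expectations of $|D_j|$ and $D_j$, given that $j$ is a barrier, with $A_{-1}=B_{-1}=0$. For $-1\le i<j$ with $i\notin Q$, the preceding barrier is $i$ with probability
$$q_{ij}=2^{-|\{l\notin Q\,:\,\max(i,0)\le l<j\}|}.$$
In that case $D_j=D_i+e_{ij}$. The two summands are independent, because $D_i$ depends on $x_i$ only through the fact that $x_i\ne\mathrm P$. If $e_{ij}\ne0$, it determines the sign of $D_j$. Hence
$$B_j=\sum_iq_{ij}\bigl(B_i+\mathbb Ee_{ij}\bigr),$$
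$$A_j=\sum_iq_{ij}\Bigl(\mathbb E|e_{ij}|+B_i\,\mathbb E\,\mathrm{sgn}\,e_{ij}+A_i\Pr(e_{ij}=0)\Bigr).$$
The average of $A_n$ over $R$ is $\mathrm{Er}_{\rm avg}$.

Likewise, $\max D_j=\max_i(\max D_i+\max e_{ij})$, and the same holds for minima. All numbers involved have $O(n)$ bits. ∎

### 5.2 The number of patterns that are needed

The method of [1] writes the error as
$$D(x)=\sum_{j=1}^{\ell}\lambda_j\,\varphi_j(x), \tag{2}$$
where only the coefficients $\lambda_j$ depend on the delays. There the $\varphi_j$ are the indicators of the carry chains. We now allow arbitrary real functions $\varphi_j$, which may depend on $y$.

**Theorem 3.** Fix the previous operands. For any correct adder, an expansion (2) valid for all input and output delays has $\ell\ge2^r-1$. Conversely, one family of at most $2^r(n+2)^3$ functions serves for all prefix adders with pure delays.

*Proof.* For $S\subsetneq Q$, let the positions of $Q\setminus S$ arrive at time 1 and the others at time 0. Read output $n$ at time 0 and the others at time 1.

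Consider the words with P outside $Q$ and with P or G in $Q$, and put $p_i=[x_i=\mathrm P]$. On these words,
$$D=2^n\Bigl(\prod_{i\in S}p_i-\prod_{i\in Q}p_i\Bigr).$$
Distinct multilinear monomials are linearly independent on $\{0,1\}^Q$. So these $2^r-1$ error functions are linearly independent, which gives the lower bound.

For the upper bound, use the proof of Theorem 2. Take the indicators of the events "$R$ has a given value and $i,j$ are consecutive barriers," and their products with each $[x_l=\mathrm G]$. The error is the sum of the affine functions $e_{ij}$ over consecutive barriers, so it lies in their span. ∎

## 6 Other statistical measures

### 6.1 Mean squared error

**Theorem 4.** For a prefix adder with pure delays, and given or uniform previous operands, $\mathbb ED^2$ can be computed in polynomial time.

*Proof.* We have $\mathbb ED^2=\sum_{j,k}2^{j+k}\,\mathbb E[d_jd_k]$. For $j\le k$, scan the positions upward. Maintain the joint distribution of the true carry, the carries in the mixed words of outputs $j$ and $k$, and $d_j$ once it is known. There are at most 24 states. The pairs $(x_i,y_i)$ are independent, so each position gives a known transition on these states. ∎

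### 6.2 Maximum absolute error

**Theorem 5.** For any schedule and given previous operands, the maximum absolute error can be computed in polynomial time. In particular, this holds for the RCA with arbitrary pure delays.

*Proof.* After breaking ties and renumbering, we may assume that one position arrives at each time $1,\dots,n$, and that $0\le\tau_k\le n$. Positions $-1$ and $n$ count as having arrived at time 0.

A *state* $(t,i,j,v)$ describes the following situation. Positions $i<j$ have arrived by time $t$, with $x_i=v\ne\mathrm P$ and $x_j\ne\mathrm P$. Every position between them that has arrived holds P. Let $F(t,i,j,v)$ be the maximum, over the letters between $i$ and $j$ that have not arrived, of
$$\sum_{i<l<j,\ \alpha_l>t}2^l(a_l+b_l)\ -\sum_{i<k\le j,\ \tau_k\ge t}2^ks'_k .$$
No other unknown letter affects this expression. From time $t$ on, $x_i$ blocks all lower positions, and $s'_j$ depends on $x_j$ only through $x_j\ne\mathrm P$. Since $s=\sum_l2^l(a_l+b_l)$, we have $\max D=F(0,-1,n,\mathrm K)$.

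The state and $y$ determine the terms with $\tau_k=t$. If $t=n$, there are no other terms. Otherwise, let $l$ be the position arriving at time $t+1$.

If $l$ is not between $i$ and $j$, the maximum of the remaining terms is $F(t+1,i,j,v)$. If it is, that maximum is the largest of
$$2^l+F(t+1,i,j,v)$$
and
$$2^{l+1}[u=\mathrm G]+F(t+1,i,l,v)+F(t+1,l,j,u),\qquad u\in\{\mathrm K,\mathrm G\}.$$
These correspond to $x_l=\mathrm P$ and $x_l=u$. In the latter case, the two subproblems have no unknown letter in common.

There are $O(n^3)$ states. Replacing maxima by minima gives $\min D$. ∎

## 7 The maximum error of a Kogge-Stone-based pseudo-adder

Theorem 5 uses the fact that all outputs see the positions arrive in the same order. The KSA does not have this property.

Let $n=2^L$, and let module $(0,j)$ be input module $j$. For $1\le\lambda\le L$, module $(\lambda,j)$ computes $(\lambda-1,j)\circ(\lambda-1,j-2^{\lambda-1})$. If $j<2^{\lambda-1}$, it copies $(\lambda-1,j)$ instead. Module $(L,k-1)$ feeds output $k$.

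The path from position $i$ to output $k>i$ has $L+1$ modules before the output module. It crosses level $\lambda$ in column $i+((k-1-i)\bmod2^\lambda)$.

**Theorem 6.** Computing the maximum absolute error of the KSA is NP-hard, even for previous operands $(2^n-1,0)$ and pure module delays in $\{1,2,3\}$.

*Proof.* We reduce from 3-SAT.

*Step 1: inequalities between carries.* We use $\mu$ *marked* positions. They are position 0, two positions $u<v$ for each variable, and three positions $l_1,l_2,l_3$ for each clause. For a set $I$ of marked positions, let $f(I)=1$ if $x$ has a non-P letter in $I$ and the highest such letter is G. Otherwise let $f(I)=0$. We impose the following inequalities.

- For each variable, $f(\{u,v\})\le f(\emptyset)$.
- For each clause, $f(\{0\})\le f(\{l_1,l_2,l_3\})$.
- For the $j$-th literal of a clause, whose variable has positions $u,v$: $f(\{l_j\})\le f(\{u\})$ if the literal is positive, and $f(\{l_j\})\le f(\{0,v\})$ if it is negative.

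We claim that they have a solution with $x_0=\mathrm G$ exactly when the formula is satisfiable.

Given such a solution, make a variable true when $x_u=\mathrm G$. Every clause has some $x_{l_j}=\mathrm G$. If that literal is positive, then $x_u=\mathrm G$. If it is negative, then $x_v\ne\mathrm K$, and $f(\{u,v\})=0$ forces $x_u\ne\mathrm G$. In both cases the literal is true.

Conversely, given a satisfying assignment, let $(x_u,x_v)$ be $(\mathrm G,\mathrm K)$ for true variables and $(\mathrm K,\mathrm P)$ for false ones. Let $x_{l_j}$ be G for true literals and P for false ones. With $x_0=\mathrm G$, all the inequalities hold.

*Step 2: the delays.* List the inequalities as $f(I_t)\le f(I'_t)$ for $1\le t\le m$. Let $M=2^\lambda$ be the least power of two that is at least $4m+8$. Let $n$ be the least power of two that is at least $(\mu+1)M$. Place the marked positions at $0,M,\dots,(\mu-1)M$, and put $k_t=\mu M+4t$.

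The *critical* outputs are $k_t$, $k_t+1$, $n-1$, and $n$. We assign to them the sets $I_t$, $I'_t$, $\{0\}$, and $\emptyset$, respectively. They are distinct modulo $M$. The paths from marked positions to critical outputs therefore use distinct modules at level $\lambda$, all in columns below $\mu M$.

Give such a module delay 2 if the position is not in the set of the output. Give delay 2 to the input modules of all unmarked positions except $n-1$. Give delay 3 to the critical output modules, and delay 1 to every other module. Put $T=L+4$.

A path contains at most two modules of delay 2, so every noncritical output is correct. A critical output $k<n$ sees its own position, as that path has delay at most 5. A critical output sees a lower position exactly when the path has no module of delay 2. Since $y$ consists of P's, the carries used by the critical outputs are
$$c'_{k_t}=f(I_t),\qquad c'_{k_t+1}=f(I'_t),\qquad c'_{n-1}=[x_0=\mathrm G],\qquad c'_n=[x_{n-1}=\mathrm G].$$
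Their error digits are $d_k=(c_k-c'_k)(1-2[x_k=\mathrm P])$.

*Step 3: the threshold.* Put $\Theta=2^n+3\sum_t2^{k_t}$. We have $d_n\in\{0,1\}$, and $d_n=0$ gives $|D|<2^n$. If $d_n=1$, then $D>0$, $x_{n-1}=\mathrm P$, and $c_{n-1}=1$, so $d_{n-1}=[x_0=\mathrm G]-1$. Hence $|D|\ge\Theta$ exactly when
$$d_n=1,\qquad x_0=\mathrm G,\qquad d_{k_t}=d_{k_t+1}=1\ \text{ for all }t. \tag{3}$$

Suppose that (3) holds and inequality $t$ fails. With $k=k_t$, we have $c'_k=1$ and $c'_{k+1}=0$. Then $d_k=1$ forces $c_k=0$ and $x_k=\mathrm P$. It follows that $c_{k+1}=0$ and $d_{k+1}=0$, a contradiction. So (3) implies that the formula is satisfiable.

Conversely, take a solution of the inequalities with $x_0=\mathrm G$. Put $x_{n-2}=\mathrm G$ and $x_{n-1}=\mathrm P$, which gives $d_n=1$. For each $k=k_t$, choose three letters by the following table.

| $(c'_k,\ c'_{k+1})$ | $(x_{k-1},\ x_k,\ x_{k+1})$ |
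|---|---|
| $(0,0)$ | (G, G, G) |
| $(0,1)$ | (G, K, P) |
| $(1,1)$ | (K, P, P) |

These positions are distinct and unmarked, and each row gives $d_k=d_{k+1}=1$. Thus (3) holds. The maximum absolute error is therefore at least $\Theta$ exactly when the formula is satisfiable. ∎

## 8 Conclusions

For prefix adders with pure delays, exact polynomial-time analysis extends from the cleared state to previous operands at Hamming distance $O(\log n)$. At distance $n^\varepsilon$, with free input and output delays, the expected absolute error is #P-hard whatever the architecture.

Our hardness results concern exact values and the worst case over delay assignments. They do not exclude good estimates, or fast analysis of special assignments. Theorem 3 bounds the size of expansions, not running time. We claim no exponential time bound, since the counting Exponential Time Hypothesis, on which such a claim would usually rest, has recently been reported false [11]. The complexity for $r$ between logarithmic and polynomial in $n$ remains open.
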